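# Looking at Random: Near-Minimax Data Collection and the Value of Randomization under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher who knows the covariate distribution of a population can evaluate an intervention at $n$ covariate values and must then decide whom to treat. Should these values be chosen purposively or drawn at random? If at random, from which distribution? We answer both questions for minimax welfare regret when the treatment effect has bounded curvature in $d$ covariates, any point of a compact convex covariate space can be recruited, and effects at recruited points are observed without noise. First, for every population, one explicit nonadaptive random plan, paired with a suitable treatment rule, comes within a factor $1+\varepsilon$ of the best adaptive procedure once its budget is multiplied by a polynomial in $d$ and $1/\varepsilon$. Second, for every population with a density and all large $n$, the best purposive plan has $d^{3/2}$ times the regret of the best randomized plan, up to universal constants.

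## 1 Introduction

A researcher who holds administrative records knows the covariates of a whole population before running an experiment, and can use them to decide where to run it. Opocher (2026) gives this decision a geometric solution. Under a bound on second derivatives, Delaunay Matching has the smallest worst-case bias among convex, exactly balancing estimators. The Delaunay triangulation also identifies the best next unit to treat. In that paper's application, the resulting plan greatly outperforms random sampling.

That analysis conditions on the design and evaluates the least favorable target. It leaves treatment choice for future work. When an experiment is meant to inform a scale-up, however, the researcher cares about the welfare of the whole population. They may also use any estimator, react to early outcomes, and randomize.

Which collection plan is then best? And how much is lost by choosing units purposively?

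We study these questions under minimax regret. The treatment effect has bounded curvature, any point of a compact convex covariate space in $\mathbb R^d$ can be recruited, and the effect at a recruited point is observed without noise. As under a bias criterion, all error therefore comes from extrapolating across covariate values.

Our first contribution is a plan that is nearly minimax for every population. The status quo data assign a local radius $r(x)$ to each covariate value. The plan runs a pilot whose worst-case bias at $x$ is at most a multiple of $r(x)^2$. It then draws units independently, with probability proportional to $r(x)^2$. We call it *Radius Sampling*. With $\mathrm{poly}(d,1/\varepsilon)\,n$ observations and a suitable treatment rule, its worst-case regret is at most $1+\varepsilon$ times that of any adaptive randomized procedure with $n$ observations. This holds for every $n$, and the population may be finite, continuous, or concentrated on an irregular set.

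Our second contribution is the order of the value of randomization. For every population with a density and all large $n$, minimax regret is of order

$$
d\,n^{-2/d}\ \text{ for purposive plans},\qquad d^{-1/2}\,n^{-2/d}\ \text{ for randomized plans}.
$$

Both expressions are multiplied by the same functional of the population and the curvature bound, and the remaining constants are universal. Randomization is thus worth a factor of order $d^{3/2}$. To make up for it, a purposive plan needs at least $(d/C)^{3d/4}$ times as many observations, for a universal $C$.

Finally, we show for uniform covariates that the advantage survives noise. If the noise standard deviation is at most the curvature bound, the gain is at least of order $\sqrt d$ at a budget of order $d^2$. It is at least of order $d^{3/2}$ at a budget exponential in $d$.

**Related Literature.** The closest work on treatment choice is Montiel Olea et al. (2026). They bound differences in effects between pairs of sites. When heterogeneity is large relative to noise, they show that the minimax-regret nonrandom choice of sites solves a $k$-median problem, and they report difficulties in allowing random selection. Proposition 1 is a simple curvature counterpart of their result, with $k$-means in place of $k$-median. Our theorems concern the unrestricted problem. The regret criterion follows Manski (2004), and our treatment rule maximizes empirical welfare as in Kitagawa and Tetenov (2018). The minimax case for randomization goes back at least to Wu (1981).

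A second literature studies the recovery of functions from their values. It is classical that randomization does not improve the exponent of $n$ for Hölder classes (Novak, 1988). Kunsch (2017) gives other approximation problems in which it changes the dependence on dimension. Bizeul and Klartag (2025) obtain matching bounds for Lipschitz regression from noisy i.i.d. samples of subexponential size under certain log-concave laws. The projection estimator of Section 5 is of the kind they study. Our lower bound covers a second-order class, arbitrary populations, and exact observations at adaptively chosen points.

The proofs borrow several ideas:

- Comparing active with passive learning by counting possible answers is due to Kulkarni, Mitter and Tsitsiklis (1993), whose answers are binary.
- The local radius is a variant of the one that Mettu and Plaxton (2003) and Bădoiu et al. (2005) use for facility location. Sampling by squared distance appears in Arthur and Vassilvitskii (2007).
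- The smooth envelopes come from Wells (1973), Lasry and Lions (1986), and Azagra, Le Gruyer and Mudarra (2018).
- Smoothed distance functions are used against deterministic designs by Hinrichs et al. (2014).

The new ingredients are a rounding lemma, which limits the information in an exact observation, and a multiscale Gaussian prior that applies to any population.

Section 2 sets up the decision problem. Section 3 introduces Radius Sampling, and Section 4 compares randomized with purposive plans. Section 5 allows for noise, and Section 6 concludes. All proofs are in Appendix A.

## 2 Description of the Statistical Decision Problem

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior. The status quo data reveal the covariate distribution $P$, which may be any Borel probability measure on $\mathcal X$. They also reveal the mean untreated outcome $\mu_0(x)$. Throughout, $B(x,\rho)$ is a closed Euclidean ball, and $C,C_0,C_1,C_2$ are universal constants.

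**Estimand.** The effect of the intervention is $\tau(x)=\mu_1(x)-\mu_0(x)$. A policy is a measurable map $\pi:\mathcal X\to[0,1]$ giving the share treated at each covariate value. Its regret is

$$
L(\pi,\tau):=\int\big(\tau^+-\pi\tau\big)\,dP,\qquad \tau^+:=\max\{\tau,0\}.
$$

**Assumption 1 (Bounded curvature).** For some $c>0$,

$$
\tau\in\mathcal F_c:=\{f\in C^1(\mathbb R^d):\ \|\nabla f(x)-\nabla f(y)\|\le c\|x-y\|\ \text{ for all }x,y\}.
$$

This is the closed version, on $\mathbb R^d$, of the bound on the operator norm of the Hessian in Opocher (2026). That paper places the bound on $\mu_1$. If $\mu_0\in\mathcal F_{c/2}$, the effects allowed by $\mu_1\in\mathcal F_c$ form a class between $\mathcal F_{c/2}$ and $\mathcal F_{3c/2}$, so the two conventions then differ by constant factors.

**Sampling.** Since $\mu_0$ is known, we record outcomes net of it.

**Assumption 2 (Collection).** The researcher may recruit at any $X_i\in\mathcal X$ and observes $Y_i=\tau(X_i)$.

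**Example 1 (Site selection).** Each observation is an evaluation at a site with characteristics $X_i$, and the budget limits the number of sites. Assumption 2 is the limit in which candidate sites are plentiful and each evaluation is precise.

**Decision Problem.** A *procedure with budget $n$* draws a random seed $\omega$. For $i\le n$, it chooses $X_i$ as a measurable function of $(\omega,Y_1,\dots,Y_{i-1})$. It then chooses a policy $\hat\pi$ from the seed and all outcomes. It is *purposive* if the choice of the $X_i$ does not use the seed.

**Definition 1 (Minimax regret).** Let

$$
R_n:=\inf\ \sup_{\tau\in\mathcal F_c}\mathbb E\,L(\hat\pi,\tau),
$$

where the infimum is over all procedures with budget $n$. Let $R_n^{\rm pur}$ be the infimum over purposive procedures.

The purposive problem reduces to clustering. For $m\ge1$, the $k$-means cost with at most $m$ centers is

$$
Q_m:=\min_{S\subset\mathbb R^d,\ |S|\le m}\int\operatorname{dist}(x,S)^2\,dP(x).
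$$

**Proposition 1 (Purposive collection).** *Under Assumptions 1 and 2, for every $P$ and every $n\ge d+1$,*

$$
\frac c8\,Q_n\ \le\ R_n^{\rm pur}\ \le\ \frac c2\,Q_{n/(d+1)}.
$$

The upper bound uses a device that we will need again. Fix affinely independent points $v_0,\dots,v_d\in\mathcal X$. The *cluster* at $z\in\mathcal X$ of width $\rho\in(0,1]$ consists of the $d+1$ points $z+\rho(v_i-z)$. Let $\hat T_z$ be the affine interpolant of their outcomes, and let $T_z\tau$ be the tangent plane of $\tau$ at $z$. The difference $\hat T_z-T_z\tau$ is affine and is $O(c\rho^2)$ on the cluster. Its gradient and its values on $\mathcal X$ are therefore $O(c\rho)$, uniformly in $z$ and $\tau\in\mathcal F_c$.

## 3 Near-Minimaxity of Radius Sampling

This section defines the plan and compares it with all procedures. The plan depends on the population through a single function.

**Definition 2 (Local radius).** For $t>0$ and $x\in\mathbb R^d$, let

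$$
r(x):=\min\{\rho>0:\ \rho^2P(B(x,\rho))\ge t\},\qquad V:=\int r^2\,dP.
$$

We call $V/t$ the *resolution* of $r$.

Bending the effect inside a ball of radius $\rho$ changes it by an amount of order $c\rho^2$. The radius $r(x)$ is thus the scale at which the welfare at stake near $x$ reaches a common level.

Lemma 1 in the appendix establishes two facts. Any integer $k\ge1$ smaller than the number of support points of $P$ is the resolution for some $t$. Moreover, there are at most $4k$ *anchors* in $\mathcal X$ such that every $x\in\mathcal X$ lies within $4r(x)$ of one of them.

The local radius bounds what any procedure can achieve.

**Proposition 2 (A lower bound for every population).** *There is a universal $C_1\ge1$ with the following property. Suppose Assumptions 1 and 2 hold, and let*

$$
k:=\lceil C_1\,n\,d^2\log(2d)\rceil. \tag{1}
$$

*If $P$ has more than $k$ support points and $r$ has resolution $k$, then*

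$$
R_n\ \ge\ \frac{c\,V}{C_1\,d^{3/2}}.
$$

**Definition 3 (Radius Sampling).** Given a reference budget $n$ and an integer $N$, define $k$ by (1). If $P$ has at most $k$ support points, recruit all of them. Otherwise, take $r$ with resolution $k$ and collect two samples.

1. *Pilot.* Recruit a cluster at each anchor $z$. Choose the width so that, for every $\tau\in\mathcal F_c$, the function $\hat T_z-T_z\tau$ is bounded by $ct/2$ on $\mathcal X$ and has gradient of norm at most $c\sqrt t/2$.
2. *Main sample.* Draw $N$ points independently from the distribution $r(x)^2\,dP(x)/V$.

Neither sample depends on outcomes or on the value of $c$.

**Example 2 (Where the plan looks).** Suppose $P$ has a continuous positive density $p$. At interior points and for small $t$, $r$ is approximately proportional to $p^{-1/(d+2)}$. The sampling density is then approximately proportional to $p^{d/(d+2)}$. If instead $x$ is an isolated atom, it is drawn with probability exactly $1/k$ once $t$ is small, whatever its population share.

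**Theorem 1 (Near-minimaxity of Radius Sampling).** *Suppose Assumptions 1 and 2 hold. For every $P$, every $n\ge1$ and every $\varepsilon\in(0,1]$, there are an $N$ and a treatment rule such that Radius Sampling uses at most*

$$
C_2\,n\,d^5\varepsilon^{-2}\log(2d/\varepsilon)
$$

*observations and satisfies*

$$
\sup_{\tau\in\mathcal F_c}\mathbb E\,L(\hat\pi,\tau)\le(1+\varepsilon)R_n.
$$

The factor multiplying the budget depends neither on the population nor on $n$. The treatment rule uses $c$, and we do not claim that it can be computed efficiently.

**Proof Sketch.** An exact outcome is a real number, so one well-placed observation could in principle reveal a great deal. We first rule this out. Every effect consistent with the pilot can be rounded to a nearby function of almost the same curvature. The rounded function is the value of a quadratic program over the simplex, which has a solution with at most $d+1$ positive weights, as in penalized synthetic control (Abadie and L'Hour, 2021). Its value at any point can therefore be described by a number of bits polynomial in $d$.

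Now fix any competing procedure and its seed. On rounded effects it can produce only $\exp(\mathrm{poly}(d)\,n)$ policies. We list them and use the main sample to select one. Sampling in proportion to $r^2$ keeps the selection error at a small multiple of $cV$. By Proposition 2, this error is small relative to $R_n$.

## 4 The Value of Randomization

This section compares $R_n^{\rm pur}$ with $R_n$. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

**Theorem 2 (Value of randomization).** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $P$ and $n$, with $k$ as in (1),*

$$
R^{\rm pur}_{4(d+1)k}\le 8C_1\,d^{3/2}R_n.
$$

*(b) Suppose $P$ has a Lebesgue density $p$, and let $J:=\big(\int p^{d/(d+2)}\big)^{(d+2)/d}$. For all $n$ above a threshold that depends on $P$ and $\mathcal X$,*

$$
R_n^{\rm pur}\asymp c\,J\,d\,n^{-2/d},\qquad R_n\asymp c\,J\,d^{-1/2}\,n^{-2/d}.
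$$

*In particular, $R_n^{\rm pur}/R_n\asymp d^{3/2}$.*

Part (a) caps the gain in every population, once the purposive plan receives a polynomially larger budget. Part (b) shows that every population with a density attains this cap in large samples.

The exponent has two sources. A design of $n$ points leaves a typical unit at distance of order $\sqrt d\,n^{-1/d}$ or more from the nearest observation. If the design is predictable, the effect can vanish on it and grow quadratically away from it. This costs $d\,n^{-2/d}$. A random design instead allows the researcher to estimate local polynomials of degree $d$. Their mean square error is controlled by the Frobenius norm of the Hessian, and the resulting error is of order $d^{-1/2}n^{-2/d}$.

Theorem 2 also holds when the loss is the estimation error $\int|\hat\tau-\tau|\,dP$. Our upper bounds are proved for this loss, and it dominates the regret of the policy $\mathbf 1\{\hat\tau>0\}$.

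Convex matching cannot capture the gain in estimation. At $\tau(x)=\frac c2\|x\|^2$, convex and exactly balancing weights $\delta_i$ have error $\frac c2\sum_i\delta_i\|X_i-x\|^2$. Its integral is at least $\frac c2Q_n$, however the design is drawn.

When $P$ has a density, the extra budget in Theorem 1 costs little in high dimension.

**Corollary 1 (Equal budgets).** *Suppose Assumptions 1 and 2 hold and $P$ has a density. Let $\bar R_m$ be the worst-case regret of the procedure in Theorem 1, with $\varepsilon=1/d$ and the largest $n$ for which the stated budget is at most $m$. Then*

$$
\limsup_{m\to\infty}m^{2/d}\bar R_m\le\Big(1+\frac{C\log(2d)}{d}\Big)\limsup_{m\to\infty}m^{2/d}R_m.
$$

## 5 An Illustration with Noisy Outcomes

Let $P$ be uniform on $\mathcal X=[-1,1]^d$. Suppose now that $Y_i=\tau(X_i)+U_i$, where the errors are i.i.d., independent of the design, and have mean zero and variance $\sigma^2$.

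Recruit at $0,e_1,\dots,e_d$, and let $\tilde\tau$ be the affine interpolant of these outcomes. Then draw $X_1,\dots,X_N$ independently from $P$. With $\phi_\alpha$ the orthonormal product Legendre polynomials, set

$$
\hat\tau:=\tilde\tau+\sum_{|\alpha|\le\ell}\Big[\frac1N\sum_{i=1}^N\big(Y_i-\tilde\tau(X_i)\big)\phi_\alpha(X_i)\Big]\phi_\alpha .
$$

**Proposition 3 (Finite samples with noise).** *In this setting, under Assumption 1:*

*(a) For every $\ell\ge1$, the expected regret of $\mathbf 1\{\hat\tau>0\}$ is at most*

$$
\Big(\mathbb E\int(\hat\tau-\tau)^2dP\Big)^{1/2}\le\frac{c\sqrt d}{2\ell}+(c+4\sigma)\,d\sqrt{\frac1N\binom{d+\ell}{\ell}}.
$$

*(b) Every design of $n$ points fixed in advance has worst-case regret at least $c\,d\,n^{-2/d}/35$, under any treatment rule.*

Suppose $\sigma\le c$. With $\ell=1$ and $N=100d(d+1)$, the random sample has regret at most $c\sqrt d$. A fixed design needs at least $(\sqrt d/35)^{d/2}$ points to do as well. With $\ell=d$ and $N=d^34^d$, regret is at most $6c/\sqrt d$. Every fixed design of that size has regret at least $cd/C$.

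Part (b) does not reflect a defect of Delaunay Matching. On a cubic grid of $n$ points that includes the corners, its bias is at most $2c\,d\,n^{-2/d}$, by Theorem 2 of Opocher (2026). Without noise, it therefore attains the best order available to a purposive plan.

## 6 Conclusions

Under bounded curvature, open recruitment and exact outcomes, the geometry of the population determines a nearly minimax plan for learning whom to treat. It does so by setting sampling probabilities. Adapting to outcomes saves at most a polynomial factor in the budget. For populations with a density and large budgets, giving up randomization multiplies regret by order $d^{3/2}$.

Our constants are not optimized, so the results describe growth in $d$ and do not rank plans in a given small dimension. Two questions remain open: whether Theorem 1 extends to noisy outcomes, and whether an efficiently computable treatment rule can attain its guarantee.

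## Appendix A: Proofs

Since $L(\pi,a\tau)=aL(\pi,\tau)$ for $a>0$, we set $c=1$ except in the proof of Proposition 3. We use three standard facts.

**(F1)** A finite function $f$ lies in $\mathcal F_\kappa$ if and only if $f+\frac\kappa2\|\cdot\|^2$ is convex and $f-\frac\kappa2\|\cdot\|^2$ is concave. In that case $|f-T_zf|\le\frac\kappa2\|\cdot-z\|^2$.

**(F2)** We have $|L(\pi,f)-L(\pi,g)|\le\int|f-g|\,dP$. In particular, $L(\mathbf 1\{\hat\tau>0\},\tau)\le\int|\hat\tau-\tau|\,dP$.

**(F3)** If $\mathbb Ee^{\lambda S_i}\le e^{\lambda^2v/2}$ for all $\lambda$ and all $i\le m$, then $\mathbb E\max_iS_i\le\sqrt{2v\log m}$.

### Proof of Proposition 1

Let $S$ be the design that a purposive procedure collects when all outcomes are zero. Write $D=\operatorname{dist}(\cdot,S)$ and

$$
\varphi(x):=\sup_y\{D(y)^2-2\|x-y\|^2\}.
$$

Taking $y=x$, and using $D(y)^2\le2D(x)^2+2\|x-y\|^2$, gives $D^2\le\varphi\le2D^2$. The function $\varphi+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also,

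$$
\varphi(x)-2\|x\|^2=\sup_y\big\{(D(y)^2-\|y\|^2)-\|y-2x\|^2\big\}.
$$

Here $D^2-\|\cdot\|^2$ is a minimum of affine functions. The expression in braces is thus jointly concave in $(x,y)$, and its supremum over $y$ is concave in $x$.

Hence $f=\varphi/4$ lies in $\mathcal F_1$ and vanishes on $S$. The effects $f$ and $-f$ produce the same data, and for every policy

$$
L(\pi,f)+L(\pi,-f)=\int f\,dP\ge Q_n/4.
$$

This proves the lower bound.

For the upper bound, take optimal centers for $Q_{n/(d+1)}$. By projection, they may be taken in $\mathcal X$. Recruit a cluster at each, and estimate $\tau(x)$ by $\hat T_z(x)$ for the nearest center $z$. The error is at most $\frac12\|x-z\|^2+O(\rho)$. Apply (F2) and let $\rho\to0$. ∎

### Four lemmas

**Lemma 1 (Local radius).**

*(a) The function $r$ is 1-Lipschitz and $r\ge\sqrt t$. If $0<\rho<r(x)$, then $P(B(x,\rho))<t/\rho^2$.*

*(b) If $k\ge1$ is an integer and $P$ has more than $k$ support points, some $t$ gives resolution $k$.*

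*(c) There is a set $Z\subset\mathcal X$ with $|Z|\le4V/t$ and $\operatorname{dist}(x,Z)\le4r(x)$ for all $x\in\mathcal X$.*

*Proof.* (a) The Lipschitz property follows from $B(x,r(x))\subset B(y,r(x)+\|x-y\|)$. The other claims follow from the definition.

(b) Write $r_t$ to show the dependence on $t$. For $t<t'$ we have $r_t\le r_{t'}\le r_t\sqrt{t'/t}$, so the resolution is continuous in $t$. It equals $1$ when $\sqrt t\ge\operatorname{diam}\mathcal X$.

Take disjoint open sets $O_1,\dots,O_{k+1}$ of positive mass. At a support point $x\in O_i$, we have $r_t(x)\to0$ as $t\to0$. Hence, for small $t$,

$$
r_t(x)^2/t\ge1/P(B(x,r_t(x)))\ge1/P(O_i).
$$

By Fatou's lemma, the resolution has lower limit at least $k+1$ as $t\to0$. Continuity gives the claim.

(c) We first show that, for any $z$, the integral of $r^2\,dP$ over the open ball of radius $2r(z)$ about $z$ is at least $t/4$. Start from $y_0=z$. While $B(y_i,r(y_i))$ contains a point $y_{i+1}$ with $r(y_{i+1})<r(y_i)/2$, move to that point. Since $r\ge\sqrt t$, this stops at some $y_l$. The ball $B(y_l,r(y_l))$ lies in the open ball above, because $\sum_{i\le l}r(y_i)<2r(z)$. On it $r\ge r(y_l)/2$, so it contributes at least $t/4$.

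Now choose $z_1,z_2,\dots$ successively, with $z_j$ minimizing $r$ over the compact set

$$
\{x\in\mathcal X:\ \|x-z_i\|\ge4r(x)\text{ for all }i<j\}.
$$

The values $r(z_j)$ are nondecreasing, so the open balls of radius $2r(z_j)$ about the $z_j$ are disjoint. The displayed set is therefore empty after at most $4V/t$ choices. ∎

**Lemma 2 (Envelope).** *Let $\mathcal Q$ be a nonempty family of quadratics with Hessian $\kappa I$, and write*

$$
\Phi_q:=q+\tfrac\kappa2\|\cdot\|^2=\kappa\|\cdot-p_q\|^2+\gamma_q.
$$

*Suppose every $q\in\mathcal Q$ lies above a finite function $l$ such that $l+\frac\kappa2\|\cdot\|^2$ is convex. Define*

$$
E(x):=\inf_\lambda\Big\{\kappa\Big\|x-\sum_q\lambda_qp_q\Big\|^2+\sum_q\lambda_q\gamma_q\Big\}, \tag{2}
$$

*where $\lambda$ ranges over finitely supported probability vectors. Then $E-\frac\kappa2\|\cdot\|^2$ belongs to $\mathcal F_\kappa$ and lies between $l$ and $\inf_{q\in\mathcal Q}q$.*

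*Proof.* Point masses give the upper bound. For the lower bound, let $w=x-\sum_q\lambda_qp_q$. The objective equals $\sum_q\lambda_q\Phi_q(p_q+w)$, and the points $p_q+w$ average to $x$. By Jensen's inequality, the objective is at least $l(x)+\frac\kappa2\|x\|^2$.

The objective is jointly convex in $(x,\lambda)$, so $E$ is convex. The function $E-\kappa\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Apply (F1). ∎

Call a nonempty set $\mathcal K\subset\mathcal F_1$ *localized* if any two members $f,g$ satisfy $|f-g|\le18r^2$ and $\|\nabla f-\nabla g\|\le18r$ on $\mathcal X$.

**Lemma 3 (Rounding).** *Let $\mathcal K$ be localized and $0<\eta\le1/2$. There is a map $f\mapsto f^\sharp$ from $\mathcal K$ into a finite subset of $\mathcal F_{1+\eta}$ such that, for every $x\in\mathcal X$,*

$$
|f^\sharp(x)-f(x)|\le\eta\,r(x)^2,\qquad
\log\big|\{f^\sharp(x):f\in\mathcal K\}\big|\le\beta(\eta):=C_0\,d^2\log(1/\eta).
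$$

*Proof.* Set $\kappa=1+\eta$ and $\delta=\eta^2/60$.

*Step 1: construction.* Let $\mathcal N\subset\mathcal X$ be maximal subject to $\|z-z'\|>\delta\min\{r(z),r(z')\}$ for distinct $z,z'$. This set is finite. By maximality, each $x\in\mathcal X$ has some $z_0\in\mathcal N$ with $\|x-z_0\|\le\delta\min\{r(x),r(z_0)\}$. On $B(x,r(x)/2)$ we have $r\ge r(x)/2$. A volume comparison then shows that this ball contains at most $(1+2/\delta)^d$ points of $\mathcal N$.

For $f\in\mathcal K$ and $z\in\mathcal N$, choose $a_z\in\mathbb R$ and $b_z\in\mathbb R^d$ with

$$
\frac{\delta^2r(z)^2}{\eta}\le a_z-f(z)\le\frac{2\delta^2r(z)^2}{\eta},\qquad\|b_z-\nabla f(z)\|\le\delta r(z).
$$

Because $\mathcal K$ is localized, they can be chosen from sets that do not depend on $f$, of sizes at most $2+18/\delta^2$ and $(1+36/\delta)^d$. Let

$$
q_z(y):=a_z+b_z^\top(y-z)+\tfrac\kappa2\|y-z\|^2.
$$

By (F1), for all $y\in\mathbb R^d$,

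$$
q_z(y)-f(y)\ge\frac{\delta^2r(z)^2}{\eta}-\delta r(z)\|y-z\|+\frac\eta2\|y-z\|^2\ge\frac\eta4\|y-z\|^2. \tag{3}
$$

Apply Lemma 2 to $\{q_z:z\in\mathcal N\}$ with $l=f$, and set $f^\sharp=E-\frac\kappa2\|\cdot\|^2\in\mathcal F_\kappa$. Only finitely many functions arise in this way.

*Step 2: accuracy.* Fix $x\in\mathcal X$ and its neighbor $z_0$. Then

$$
0\le f^\sharp(x)-f(x)\le\Delta:=q_{z_0}(x)-f(x)\le\delta^2r(z_0)^2\Big(\frac2\eta+1+\frac{1+\kappa}2\Big)\le\frac{4\delta^2r(x)^2}{\eta}. \tag{4}
$$

The last expression is at most $\eta r(x)^2$.

*Step 3: only nearby points matter.* Let $\lambda$ attain the minimum in (2) at $x$, and call $z$ *active* if $\lambda_z>0$. Put $w=x-\sum_z\lambda_zp_z$ and $v=2\kappa w$. The first-order conditions say that every active $z$ minimizes $\gamma_z-v^\top p_z$ over $\mathcal N$. Let $\psi(y):=E(x)+v^\top(y-x)$. Expanding the square gives

$$
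\Phi_z(y)-\psi(y)=\kappa\|y-p_z-w\|^2+(\gamma_z-v^\top p_z)-\min_{z'}(\gamma_{z'}-v^\top p_{z'}).
$$

Thus $\psi\le\Phi_z$ for all $z$, with equality at $p_z+w$ when $z$ is active.

Let $F=f+\frac\kappa2\|\cdot\|^2$, which is $\eta$-strongly convex. Both $\psi$ and $T_xF$ are affine minorants of $\Phi_{z_0}$, and both are within $\Delta$ of it at $x$. A nonnegative quadratic with Hessian $2\kappa I$ has gradient of norm at most $2\sqrt{\kappa\Delta}$ wherever its value is at most $\Delta$. Therefore

$$
\|v-\nabla F(x)\|\le4\sqrt{\kappa\Delta}.
$$

For active $z$ and $y=p_z+w$, inequality (3) and strong convexity give

$$
F(x)+\Delta+v^\top(y-x)\ge\psi(y)=\Phi_z(y)\ge T_xF(y)+\frac\eta2\|y-x\|^2+\frac\eta4\|y-z\|^2.
$$

Since $4\sqrt{\kappa\Delta}\,\|y-x\|\le16\kappa\Delta/\eta+\frac\eta4\|y-x\|^2$, it follows that

$$
\frac\eta4\big(\|y-x\|^2+\|y-z\|^2\big)\le\frac{25\Delta}{\eta}.
$$

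Together with (4), this yields

$$
\|x-z\|^2\le200\Delta/\eta^2\le800\delta^2r(x)^2/\eta^3\le r(x)^2/4.
$$

*Step 4: counting.* On the active set, $\gamma_z$ is an affine function of $p_z$. By Carathéodory's theorem, (2) therefore has a minimizer supported on at most $d+1$ active points. The value $E(x)$ equals that of the program restricted to these points. It is thus determined by $d+1$ triples $(z,a_z,b_z)$ with $z\in B(x,r(x)/2)$. The number of possibilities is at most

$$
\big[(1+2/\delta)^d(1+36/\delta)^d(2+18/\delta^2)\big]^{d+1}\le e^{\beta(\eta)}
$$

for a universal $C_0$. ∎

**Lemma 4 (A short list of policies).** *Let $\mathcal K$ be localized and $0<\eta\le1/2$. Suppose a procedure with budget $n$ has worst-case regret $R$ over $\mathcal F_1$. Then there is a set of policies $\Pi_\omega$, depending only on the procedure, its seed, $\mathcal K$ and $\eta$, such that $\log|\Pi_\omega|\le n\beta(\eta)$ and*

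$$
\mathbb E_\omega\min_{\pi\in\Pi_\omega}L(\pi,f)\le(1+\eta)R+\eta V\qquad\text{for all }f\in\mathcal K.
$$

*Proof.* Let $\pi_{\omega,f}$ be the output of the procedure when the effect is $f^\sharp/(1+\eta)\in\mathcal F_1$. Set $\Pi_\omega=\{\pi_{\omega,f}:f\in\mathcal K\}$. The seed and past outcomes fix the next location, and the outcome there has at most $e^{\beta(\eta)}$ possible values. This gives the bound on $|\Pi_\omega|$. By (F2) and homogeneity,

$$
L(\pi_{\omega,f},f)\le(1+\eta)\,L\big(\pi_{\omega,f},f^\sharp/(1+\eta)\big)+\eta V.
$$

Take expectations. ∎

### Proof of Proposition 2

Let $\mathcal K=\{f\in\mathcal F_1:|f|\le r^2\text{ on }\mathbb R^d\}$. For $f\in\mathcal K$, applying (F1) at distance $r(x)$ from $x$ gives $r(x)\|\nabla f(x)\|\le(4+1+\frac12)r(x)^2$. So $\mathcal K$ is localized. We construct a random member of $\mathcal K$ against which every short list performs poorly.

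*Step 1: a Gaussian field.* Let $G$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-\|x-y\|^2/2}$. Its paths are smooth. For $\|y\|,\|u\|\le1$, let $\Xi(y,u)=u^\top\nabla^2G(y)u$. With $\zeta\sim N(0,I_d)$, the spectral representation and Hölder's inequality give

$$
\begin{aligned}
\mathbb E\big(\Xi(y,u)-\Xi(y',u')\big)^2
&=\mathbb E\big|(u^\top\zeta)^2e^{i\zeta^\top y}-(u'^\top\zeta)^2e^{i\zeta^\top y'}\big|^2\\
&\le2\,\mathbb E\big[((u-u')^\top\zeta)^2((u+u')^\top\zeta)^2\big]+2\,\mathbb E\big[(u'^\top\zeta)^4((y-y')^\top\zeta)^2\big]\\
&\le30\big(\|u-u'\|^2+\|y-y'\|^2\big).
\end{aligned}
$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Compare $\pm\Xi$ with $\sqrt{30}(\zeta_1^\top y+\zeta_2^\top u)$, where $\zeta_1,\zeta_2$ are independent copies of $\zeta$. This gives $\mathbb E\sup(\pm\Xi)\le2\sqrt{30d}$. Both suprema are nonnegative, so $\mathbb E\sup|\Xi|\le22\sqrt d$. Hence

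$$
\mathbb E\Big[|G(0)|+\|\nabla G(0)\|+\sup_{\|y\|\le1}\|\nabla^2G(y)\|_{\rm op}\Big]\le24\sqrt d. \tag{5}
$$

*Step 2: separating scales.* For $i\in\{0,1,2\}$ and $j\in\mathbb Z$, let $\rho_j=2^{3j+i}$ and

$$
S_j=\{y\in\mathbb R^d:\rho_j\le r(y)<8\rho_j\},\qquad A_j=\{x\in\mathcal X:2\rho_j\le r(x)<4\rho_j\}.
$$

The sets $S_j$ partition $\mathbb R^d$, and $B(x,\rho_j)\subset S_j$ for $x\in A_j$. Choose $i$ so that $\bigcup_jA_j$ carries at least a third of $\int r^2dP$. Then

$$
\bar V:=\sum_j\rho_j^2P(A_j)\ge V/48.
$$

Let $\theta=10^{-6}d^{-3/2}$ and $h_j=\rho_j/(3\sqrt d)$. For independent copies $G_j$ of $G$, set

$$
\xi_j(y)=\theta\rho_j^2\,G_j(y/h_j).
$$

Call $x\in A_j$ *good* if

$$
|\xi_j(x)|+h_j\|\nabla\xi_j(x)\|+h_j^2\sup_{B(x,h_j)}\|\nabla^2\xi_j\|_{\rm op}\le h_j^2/8,
$$

and *bad* otherwise. By (5) and stationarity, the left side has mean at most $216\,\theta d^{3/2}h_j^2$. By Markov's inequality, each point is bad with probability less than $1/100$.

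*Step 3: an admissible effect.* Define $g$ on $S_j$ by clipping $\xi_j$ to $[-h_j^2/8,h_j^2/8]$. Then $|g|\le r^2/72$ on $\mathbb R^d$. We claim that every good $x\in A_j$ satisfies

$$
|g(y)-T_x\xi_j(y)|\le\tfrac12\|y-x\|^2\qquad\text{for all }y\in\mathbb R^d. \tag{6}
$$

Write $s=\|y-x\|$. If $s\le h_j$, there is no clipping at $y$, and (6) follows from Taylor's theorem. If $s>h_j$, then $|T_x\xi_j(y)|\le s^2/8$, and there are two cases.

- If $y\in S_j$, then $|g(y)|\le s^2/8$.
- If $y\notin S_j$, then $s>\rho_j$. Hence $r(y)\le5s$ and $|g(y)|\le25s^2/72$.

In both cases (6) holds.

Let $\mathcal Q$ consist of all quadratics with Hessian $I$ that lie above $g$. Let $l$ be the supremum of all quadratics with Hessian $-I$ that lie below $g$, so that $l+\frac12\|\cdot\|^2$ is convex. Because $r$ is 1-Lipschitz, these two families contain $\pm(r(x)^2+\frac12\|\cdot-x\|^2)$, respectively, for every $x$. By (6), they contain $T_x\xi_j\pm\frac12\|\cdot-x\|^2$ for every good $x\in A_j$. Lemma 2 therefore gives some $f\in\mathcal K$ that equals $\xi_j$ at all good points of $A_j$, for every $j$.

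Let $\xi=\xi_j$ on $A_j$, and $\xi=0$ elsewhere. Pointwise regret is nonnegative and at most the absolute effect. Thus, for every policy,

$$
L(\pi,f)\ge\int\xi^+dP-\int_{\rm bad}|\xi|\,dP-\int\pi\xi\,dP. \tag{7}
$$

The first integral has mean $\theta\bar V/\sqrt{2\pi}\ge0.39\,\theta\bar V$. By the Cauchy–Schwarz inequality, the second has mean at most $0.1\,\theta\bar V$.

*Step 4: the third integral.* Fix $x\in A_j$. By Lemma 1(a), a ball of radius $\rho_j$ centered in $A_j$ has mass less than $t/\rho_j^2$. For each integer $m\ge1$, the set $A_j\cap B(x,(m+1)\rho_j)$ is covered by at most $(2m+3)^d$ such balls. Summing over annuli gives

$$
\int_{A_j}e^{-\|x-y\|^2/(2h_j^2)}dP(y)\le\frac t{\rho_j^2}\Big[1+\sum_{m\ge1}\big((2m+3)e^{-9m^2/2}\big)^d\Big]\le\frac{2t}{\rho_j^2}.
$$

For a fixed policy, $\int\pi\xi\,dP$ is therefore a centered Gaussian variable with variance at most

$$
\sum_j\theta^2\rho_j^4P(A_j)\frac{2t}{\rho_j^2}=2t\theta^2\bar V.
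$$

Recall that $t=V/k\le48\bar V/k$. By (F3), any fixed list $\Pi$ with $\log|\Pi|\le k/19200$ satisfies

$$
\mathbb E\max_{\pi\in\Pi}\int\pi\xi\,dP\le2\theta\bar V\sqrt{48\log|\Pi|/k}\le0.1\,\theta\bar V. \tag{8}
$$

*Step 5: conclusion.* Take any procedure with budget $n$ and finite worst-case regret $R$. Apply Lemma 4 with $\eta=\theta/600$. Since $\beta(\eta)\le Cd^2\log(2d)$, a large universal $C_1$ in (1) ensures $n\beta(\eta)\le k/19200$.

For each realization of the fields, the minimum over $\Pi_\omega$ of the right side of (7) has $\omega$-expectation at most $(1+\eta)R+\eta V$. The list does not depend on the fields. Integrating over them, and using Fubini's theorem and (8), we obtain

$$
(1+\eta)R+\eta V\ge0.19\,\theta\bar V\ge\theta V/300.
$$

Hence $R\ge\theta V/1200$. This is the claim, provided that also $C_1\ge1.2\times10^9$. ∎

### Proof of Theorem 1

If $P$ has at most $k$ support points, the plan observes all of them and has zero regret. Otherwise, Proposition 2 gives $0<V\le C_1d^{3/2}R_n$, and we may assume $R_n<\infty$. Fix a procedure with budget $n$ and worst-case regret $R\le(1+\varepsilon/4)R_n$. Set $\eta=\varepsilon/(8C_1d^{3/2})$.

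*The pilot.* Round the pilot outcomes to a fixed grid. Take the grid so fine that the interpolants $\hat T_z$ of the rounded outcomes satisfy the bounds in Definition 3 with $t$ and $\sqrt t$ in place of their halves. The rounding leaves countably many cases, which ensures that the rule below is measurable.

Let $z(x)$ be the anchor nearest to $x$, and put $\tilde\tau(x)=\hat T_{z(x)}(x)$. Lemma 1 and (F1) give, on $\mathcal X$,

$$
|\tilde\tau(x)-\tau(x)|\le9r(x)^2,\qquad\|\nabla\hat T_{z(x)}-\nabla\tau(x)\|\le5r(x). \tag{9}
$$

Let $\mathcal K$ be the set of members of $\mathcal F_1$ that produce the observed rounded outcomes. It contains $\tau$, and by (9) it is localized. Draw a seed independently of the main sample, and form the list $\Pi_\omega$ of Lemma 4. Forming the list requires no further observations.

*The treatment rule.* Let $X_1,\dots,X_N$ be the main sample. Choose $\hat\pi\in\Pi_\omega$ to maximize

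$$
\hat W(\pi):=\int\pi\tilde\tau\,dP+\frac1N\sum_{i=1}^NV\,\pi(X_i)\,\frac{Y_i-\tilde\tau(X_i)}{r(X_i)^2}.
$$

Fix $\tau$ and $\omega$, so that the list is fixed. Then $\hat W(\pi)$ is unbiased for $W(\pi):=\int\pi\tau\,dP$. By (9), each summand lies in $[-9V,9V]$. Let $\pi^*$ maximize $W$ over the list. Since $W(\pi^*)=\mathbb E\hat W(\pi^*)\le\mathbb E\hat W(\hat\pi)$, Hoeffding's lemma and (F3) give

$$
W(\pi^*)-\mathbb EW(\hat\pi)\le\mathbb E\max_{\pi\in\Pi_\omega}\big(\hat W(\pi)-W(\pi)\big)\le9V\sqrt{2n\beta(\eta)/N}.
$$

Averaging over $\omega$ and applying Lemma 4,

$$
\mathbb EL(\hat\pi,\tau)\le(1+\eta)R+\eta V+9V\sqrt{2n\beta(\eta)/N}.
$$

The first two terms sum to at most $(1+3\varepsilon/4)R_n$. The last is at most $\varepsilon R_n/4$ when

$$
N=\big\lceil2n\beta(\eta)\,(36C_1d^{3/2}/\varepsilon)^2\big\rceil.
$$

The total number of observations is at most $N+4(d+1)k$, which satisfies the stated bound. ∎

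### Proof of Proposition 3

(a) Let $\tau_\alpha$ be the Legendre coefficients of $\tau$, and let $\Lambda_\alpha=\sum_i\alpha_i(\alpha_i+1)\ge2|\alpha|$. In one variable, the derivatives $\phi_m'$ are orthogonal under the weight $1-x^2$, with squared norms $m(m+1)$. The second derivatives $\phi_m''$ are orthogonal under the weight $(1-x^2)^2$, with squared norms $m(m+1)(m(m+1)-2)$. Hence

$$
\sum_\alpha\Lambda_\alpha(\Lambda_\alpha-2)\tau_\alpha^2\le\sum_{i,j}\int(1-x_i^2)(1-x_j^2)(\partial_{ij}\tau)^2dP\le c^2d.
$$

The first relation is an identity for polynomials. It extends to $\tau$ by Fatou's lemma, since all terms are nonnegative and polynomials are dense in the Sobolev space $W^{2,2}$ of the cube. The second uses $\|\nabla^2\tau\|_F^2\le c^2d$ almost everywhere. It follows that

$$
\sum_{|\alpha|>\ell}\tau_\alpha^2\le\frac{c^2d}{4\ell^2}.
$$

Without noise, each slope of $\tilde\tau$ is within $c/2$ of the corresponding slope of $T_0\tau$, so $\sup_{\mathcal X}|\tilde\tau-\tau|\le cd$. Noise adds at most $(2d+1)\sigma$ to the root mean square of this supremum.

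Now condition on $\tilde\tau$. Since it is affine, the coefficients of $\hat\tau$ are unbiased for $\tau_\alpha$ when $|\alpha|\le\ell$. Each has variance at most $(\sup_{\mathcal X}|\tilde\tau-\tau|^2+\sigma^2)/N$, whose mean is at most $d^2(c+4\sigma)^2/N$. There are $\binom{d+\ell}\ell$ such coefficients. Parseval's identity and (F2) complete the proof.

(b) Let $X\sim P$, and let $z(X)$ be the nearest of $n$ optimal centers. Write $H$ for differential entropy. Since the Gaussian law maximizes entropy for a given second moment,

$$
d\log2=H(X)\le\log n+H(X-z(X))\le\log n+\frac d2\log\frac{2\pi eQ_n}{d}.
$$

Therefore

$$
Q_n\ge\frac{2d}{\pi e}\,n^{-2/d}. \tag{10}
$$

The two effects in the proof of Proposition 1 vanish on the fixed design, so they generate the same distribution of noisy outcomes. Worst-case regret is thus at least $cQ_n/8$, and $4\pi e<35$. ∎

### Proof of Theorem 2

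(a) If $P$ has at most $k$ support points, the left side is zero. Otherwise, Lemma 1(c) and Proposition 2 give

$$
Q_{4k}\le16V\le16C_1d^{3/2}R_n. \tag{11}
$$

Apply the upper bound in Proposition 1.

(b) Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that, for a compactly supported law with density $p$, we have $m^{2/d}Q_m\to q_dJ$, where $q_d$ depends only on $d$. Apply it to the uniform law on $[-1,1]^d$, for which $J=4$. Then (10) and the cubic grid give

$$
d/(2\pi e)\le q_d\le d/12.
$$

Since $(d+1)^{2/d}\le4$, Proposition 1 yields the claim for $R_n^{\rm pur}$. Since $(4k/n)^{2/d}$ is bounded by a universal constant, (11) yields the lower bound for $R_n$.

It remains to bound $R_n$ from above. Apply Proposition 3(a) with $\sigma=0$, $\ell=d$ and $N=d^34^d$, and rescale. On a cube of side $s$, it follows that $n_0:=d+1+d^34^d$ observations give root mean square error at most $s^2/\sqrt d$ under the uniform law. Note that $n_0^{2/d}\le C$.

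Fix $\epsilon>0$. Choose a nonzero step function $\bar p=\sum_\Gamma p_\Gamma\mathbf 1_\Gamma$ with $\int|p-\bar p|\le\epsilon$, where the $\Gamma$ are finitely many nonoverlapping cubes in $\mathcal X$ and $p_\Gamma>0$. Put

$$
I=\int\bar p^{\,d/(d+2)},\qquad h=(3n_0I/n)^{1/d}.
$$

Split each $\Gamma$ into the fewest equal subcubes of side at most $h\,p_\Gamma^{-1/(d+2)}$. There are $(1+o(1))Ih^{-d}$ subcubes in total as $n\to\infty$. Running the estimator in each of them uses at most $n/2$ observations for large $n$, and gives

$$
\mathbb E\int|\hat\tau-\tau|\,\bar p\le\frac{h^2I}{\sqrt d}\le\frac{C\,I^{(d+2)/d}}{\sqrt d}\,n^{-2/d}.
$$

Spend the other half of the budget on narrow clusters at a net of $\mathcal X$. This gives an estimate $\tilde\tau$ with uniform error at most $Kn^{-2/d}$, where $K$ depends only on $\mathcal X$. On the cubes, clip $\hat\tau$ to the interval $\tilde\tau\pm Kn^{-2/d}$. Off the cubes, use $\tilde\tau$. Clipping cannot increase the error, and the error is now at most $2Kn^{-2/d}$ everywhere. By (F2),

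$$
\limsup_{n\to\infty}n^{2/d}R_n\le C\,I^{(d+2)/d}d^{-1/2}+2K\epsilon.
$$

As $\epsilon\to0$, we have $I^{(d+2)/d}\to J$. This follows from $|a^\gamma-b^\gamma|\le|a-b|^\gamma$ with $\gamma=d/(d+2)$, and Hölder's inequality on the bounded set $\mathcal X$. ∎

### Proof of Corollary 1

Let $M=C_2d^7\log(2d^2)$, so that $n=\lfloor m/M\rfloor$. By Theorem 1, $\bar R_m\le(1+1/d)R_n$. The left side of the corollary is therefore at most

$$
(1+1/d)\,M^{2/d}\limsup_{n\to\infty}n^{2/d}R_n.
$$

Finally, $(1+1/d)M^{2/d}\le1+C\log(2d)/d$. ∎
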